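\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
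\DeclareMathOperator{\dist}{dist}
\renewcommand{\hat}{\widehat}

\title{\bf Integrated Forcing, Sampled Distributions, and the Shape of the Response: Superconsistency and Rigidity in Finite-Basis Distributional Cointegration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributional cointegration relates a log density to integrated forcing variables. Its theory treats the density as observed up to stationary error, although the data are draws from a density that the trends increasingly concentrate. We study what a fixed number of draws per period, possibly one, reveals over $T$ periods. There are at least two driftless stochastic trends. The stationary disturbance has an unknown law and may be endogenous, with all moments finite and rapidly decaying dependence. The response functions are Fourier polynomials of known degree or step functions on known classes. For almost every Fourier response, with a smooth disturbance and an intercept in the same basis, a closed-form estimator recovers the response up to a single scale factor at the optimal rate $T^{3/4}$. For step responses, the distinct coefficient vectors span a polytope. Its vertices can be recovered up to translation and scale at rate $T^{3/4}$ if it is Minkowski indecomposable; otherwise no estimator improves on $T^{1/4}$, apart from null sets of parameters. The first case is generic with three or more forcings, whereas with two it requires at most three vertices. We derive mixed normal limits, feasible standard errors, and consistent tests of between-cointegration.
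\end{abstract}

\section{Introduction}

\noindent Cointegration is attractive because a long-run relation can be estimated faster than $\sqrt T$ without modeling the short-run disturbance. \citet{NS26} bring this property to a density-valued response. They regress the centered log-ratio (CLR) transform of temperature-anomaly densities on a vector of radiative forcings, test whether the forcings account for all stochastic trends, and estimate the response functions at rate $T$. Their aim is to learn how each forcing changes the shape of the distribution. The densities, however, are reconstructed from a bounded number of observations per year. We ask whether the shape of the response can still be learned superconsistently when those observations are treated as the data.

The literature on density-valued time series explains why the question is delicate. \citet{CKP16} model the densities themselves as integrated, but nonnegativity excludes such trends \citep{Beare17,Seo26}. The CLR transformation removes this obstacle \citep{SB19}. It also magnifies reconstruction error where the density is small, a problem that \citet{SXS26} address by regularization when estimating memory parameters. \citet{NS26} absorb the error into a stationary disturbance. An integrated CLR process, though, puts exponentially little mass on most of its support. With a fixed number of draws, the error of a bounded reconstruction is then as large as the trend.

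Nonstationary discrete choice provides the closest theory. \citet{PP00} find the two rates $T^{1/4}$ and $T^{3/4}$ in a binary model with a known link, and \citet{HP04} and \citet{PJH07} treat ordered choice. \citet{GM06} show that the normalized maximum likelihood estimator converges at rate $T^{3/4}$, and that maximum score estimators are at least $\sqrt T$-consistent when the link is unknown. These models have a single index. A distributional response has one index for every state, and its disturbance makes the link unknown. We are not aware of a limit theory for this case, even for the unordered multinomial logit model.

We show that the answer is geometric. The response functions map the states into $\R^d$, where $d$ is the number of forcings. A draw tends to fall where the image extends farthest in the direction of the current forcing vector. The draws therefore reveal the \emph{directions} of tangents and edges of the convex hull, and say much less about their lengths. If these directions determine the response up to scale, we call it \emph{rigid}. The shape of a rigid response inherits the precision of the directions.

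We establish this for two finite bases, with $d\ge2$ driftless trends and a weakly dependent disturbance with all moments. The first is the Fourier basis used by \citet{NS26}. With a smooth disturbance, almost every response in this basis has its shape estimated at the optimal rate $T^{3/4}$ from one draw per period. The second basis consists of step functions, which impose no restriction across classes of states. Here rigidity is Minkowski indecomposability of a polytope, and it is necessary as well as sufficient for superconsistent estimation of the shape. A consequence is that a third forcing can raise the rate from at most $T^{1/4}$ to $T^{3/4}$. In both bases the shape estimators need no endogeneity correction, and sandwich standard errors are valid.

The paper proceeds as follows. Section~\ref{sec:data} describes the sampling scheme and its geometry. Section~\ref{sec:frame} presents the tests, estimators, and inference. Section~\ref{sec:learn} discusses the limits on estimation, and Section~\ref{sec:conc} concludes. The Supplementary Appendix gives the formal theorems and their proofs.

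\section{Sampled distributions and the cost of reconstruction}\label{sec:data}

\subsection{Response and predictor construction}

\noindent Let $x_t\in\R^d$ be the forcing vector. Inverting the CLR transformation in the model of \citet{NS26} gives
\begin{equation}\label{eq:model}
f_t(s)\ \propto\ \exp\{\alpha(s)+\beta(s)'x_t+U_t(s)\},
\end{equation}
where $\beta(s)\in\R^d$ collects the $d$ response functions and is defined up to an additive constant. Between-cointegration means that $U_t$ is stationary. For $t=1,\dots,T$ we observe $x_t$ and $n$ draws $S_{t1},\dots,S_{tn}$ from $f_t$.

If $\beta$ is not constant, the CLR transform of $f_t$ has norm of order $\sqrt t$. By contrast, a Gaussian kernel estimate with fixed bandwidth on a compact support has a bounded transform, as does a histogram with a fixed positive floor. The difference is not stochastically bounded and hence cannot be stationary. We therefore work with the draws directly.

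\subsection{What a finite sample misses: parallel redrawings}\label{sec:geom}

\noindent Let $P$ be the convex hull of the range of $\beta$. Dots denote derivatives in $s$.

\medskip\noindent\textbf{Fourier responses.} The support is rescaled to $[0,2\pi]$ with its endpoints identified. The intercept and the components of $\beta$ lie in the span of
\[
\phi(s)=(\cos s,\sin s,\dots,\cos Ns,\sin Ns)'.
\]
We identify such functions with their coefficients and use the Euclidean norm. When $x_t$ is large, a draw nearly maximizes $\beta(s)'x_t$, so $\dot\beta(S_{ti})$ is nearly orthogonal to $x_t$. This relation is unaffected by a small perturbation in the linear space
\[
\cD=\{b\text{ in the same basis}:\ \dot b(s)\text{ is a multiple of }\dot\beta(s)\text{ for every }s\}.
\]
The \emph{shape} of the response is $\beta^\circ=\beta/\|\beta\|$.

\medskip\noindent\textbf{Step responses.} The support is divided into known classes $I_1,\dots,I_K$, and $\beta(s)=\beta_k\in\R^d$ on $I_k$. A draw falls in class $k$ with probability
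\begin{equation}\label{eq:logit}
\frac{\exp(\beta_k'x_t+u_{tk})}{\sum_l\exp(\beta_l'x_t+u_{tl})},\qquad u_{tk}=\log\int_{I_k}e^{\alpha(s)+U_t(s)}\,ds.
\end{equation}
Now $P$ is a polytope. Let $\cV$ index its vertices, and let $\cE$ contain the pairs $j<k$ joined by an edge; a segment counts as its own edge. When $x_t$ is large, the draws usually fall in a single vertex class. They switch between the ends of $e=(j,k)\in\cE$ when $x_t$ crosses the \emph{wall}
\[
C_e=\{x:\ \beta_j'x=\beta_k'x>\beta_l'x\ \text{ for all }\beta_l\text{ off the edge}\},
\]
whose normal is the edge direction $\nu_e=(\beta_j-\beta_k)/\|\beta_j-\beta_k\|$. The walls are unaffected by a small perturbation in
\[
\cD=\Big\{(b_k)_{k\in\cV}:\ \textstyle\sum_kb_k=0,\ \ b_j-b_k\text{ is a multiple of }\nu_e\text{ for every }e=(j,k)\in\cE\Big\}.
\]
The \emph{shape} $\beta^\circ$ is the array $(\beta_k)_{k\in\cV}$, centered and scaled to unit norm.

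\medskip
Following the rigidity literature \citep{Whiteley96}, we call the elements of $\cD$ \emph{parallel redrawings}. In both bases $\cD$ contains $\beta^\circ$, and the response is \emph{rigid} if $\dim\cD=1$. The shape omits only one scale factor, common to all forcings. It retains the profile of each response function and their relative magnitudes.

\section{Statistical Framework}\label{sec:frame}

\noindent We first state the assumptions, then test between-cointegration, and finally estimate the shape under that restriction.

\subsection{Model and assumptions}

\begin{assumption}[Forcing, disturbance, and sampling]\label{a1}
Let $d\ge2$ and $n\ge1$ be fixed, let $\{\xi_t\}_{t\in\mathbb Z}$ be i.i.d., and write $\xi^t=(\xi_t,\xi_{t-1},\dots)$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $x_t=W_t+z_t$ and $W_t=\varepsilon_1+\dots+\varepsilon_t$, where $\varepsilon_t=\varepsilon(\xi_t)$ has mean zero, a bounded density on $\R^d$, and moments of all orders.
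\item $\zeta_t=(z_t,U_t)$ is a fixed measurable function of $\xi^t$ with moments of all orders. With $\zeta_t^{(m)}=\E(\zeta_t\mid\xi_t,\dots,\xi_{t-m+1})$, we have $\E\|\zeta_t-\zeta_t^{(m)}\|^2=O(m^{-p})$ for every $p$.
\item Given $\{\xi_t\}$, the draws are independent and $S_{ti}$ has density $f_t$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Fourier responses]\label{aF}
The functions $\alpha$ and $\beta$ lie in the span of $\phi$, with $N$ known. The disturbance is a mean-zero periodic $C^2$ function, and Assumption~\ref{a1}(ii) holds in the $C^2$ norm. The derivative $\dot\beta$ never vanishes, and no boundary point of $P$ equals $\beta(s)$ for two values of $s$.
\end{assumption}

\begin{assumption}[Step responses]\label{aS}
The vectors $\beta_1,\dots,\beta_K$ are distinct, $K\ge2$, and the moment and approximation conditions in Assumption~\ref{a1}(ii) hold with $u_t=(u_{t1},\dots,u_{tK})'$ in place of $U_t$.
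\end{assumption}

The term $z_t$ is the stationary part of a Beveridge--Nelson decomposition, so the forcing increments may be serially correlated. The disturbance may depend on current and past forcing innovations, and its law is unknown. The conditions on $\beta$ in Assumption~\ref{aF} hold for almost every coefficient matrix (Proposition~\ref{p:rigid}).

\subsection{Statistical test for between-cointegration}\label{sec:test}

\noindent Under between-cointegration, the direction of $x_t$ nearly determines the draw. An omitted trend destroys this relation. For Fourier responses, we measure the departure by a smallest eigenvalue,
\[
\hat{\mathcal T}_F=\lambda_{\min}\Big(\sum_{t,i}\{x_t\otimes\dot\phi(S_{ti})\}\{x_t\otimes\dot\phi(S_{ti})\}'\Big),
\]
where $\otimes$ is the Kronecker product, and reject when $\hat{\mathcal T}_F>T^{7/4}$. For step responses, let $y_{tk}$ be the share of the period-$t$ draws in class $k$. With $\rho(v)=\log(1+e^{-v})$, define the pairwise logistic loss
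\begin{equation}\label{eq:loss}
\cL_{jk}(a,\theta)=\sum_t\{y_{tj}\,\rho(a+\theta'x_t)+y_{tk}\,\rho(-a-\theta'x_t)\}.
\end{equation}
We reject when $\hat{\mathcal T}_S=\max_{j<k}\inf_{a,\theta}\cL_{jk}(a,\theta)$ exceeds $T^{3/4}$. Theorem~\ref{t:test} shows that both error probabilities of each test vanish, when the alternative adds unobserved trends whose responses lie in the same basis. These are consistent decision rules and are not calibrated to a nominal level.

\subsection{Estimation under between-cointegration}

\subsubsection{Computation for Fourier responses}\label{sec:estF}

\noindent We use score matching \citep{Hyv05}, applied as if the disturbance were absent.
\begin{description}[style=nextline,leftmargin=1em,itemsep=0pt]
\item[Step 1: Estimating the coefficients]
Write $\alpha(s)+\beta(s)'x=\theta'\{(1,x')'\otimes\phi(s)\}$. Let $Z_{ti}=(1,x_t')'\otimes\dot\phi(S_{ti})$ and $\dot Z_{ti}=(1,x_t')'\otimes\ddot\phi(S_{ti})$. Compute
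\begin{equation}\label{eq:sm}
\hat\theta=-\hat\Gamma^{-1}\sum_{t,i}\dot Z_{ti},\qquad\hat\Gamma=\sum_{t,i}Z_{ti}Z_{ti}'.
\end{equation}
Let $\hat\beta$ be the slope part of $\hat\theta$, and set $\hat\beta^\circ=\hat\beta/\|\hat\beta\|$.
\item[Step 2: Estimating the covariance]
Put $\hat e_{ti}=Z_{ti}Z_{ti}'\hat\theta+\dot Z_{ti}$, and let $\hat V$ be the slope block of $\hat\Gamma^{-1}(\sum\hat e_{ti}\hat e_{ti}')\hat\Gamma^{-1}$. The covariance estimator for the shape is $\hat\Xi=\|\hat\beta\|^{-2}\hat\Pi\hat V\hat\Pi$, where $\hat\Pi$ projects onto the orthogonal complement of $\hat\beta$.
\end{description}

\subsubsection{Computation for step responses}\label{sec:estS}

\begin{description}[style=nextline,leftmargin=1em,itemsep=0pt]
\item[Step 1: Recovering the vertices and edges]
Let $\hat\cV=\{k:\sum_ty_{tk}>T^{3/4}\}$. Let $\hat\cE$ contain the pairs $j<k$ in $\hat\cV$ with $\sum_ty_{t-1,j}y_{tk}>T^{1/4}$.
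\item[Step 2: Estimating the edge directions]
For $e=(j,k)\in\hat\cE$, minimize \eqref{eq:loss} to obtain $(\hat a_e,\hat\theta_e)$, and set $\hat\nu_e=\hat\theta_e/\|\hat\theta_e\|$ and $\hat\Pi_e=I-\hat\nu_e\hat\nu_e'$. This is the pairwise logit of \citet{BG84}. The disturbance makes it misspecified, so we discard the length of $\hat\theta_e$.

Let $\Lambda$ be the logistic distribution function, $X_t=(1,x_t')'$, and $\hat r_t=y_{tj}-(y_{tj}+y_{tk})\Lambda(\hat a_e+\hat\theta_e'x_t)$. Divide the sample into $J$ consecutive blocks of equal length, up to rounding, where $J\to\infty$ and $J=O(T^c)$ for some $c<1/2$. Let $\hat c_i$ be the sum of $\hat r_tX_t$ over block $i$, and let $\hat H$ be the Hessian of \eqref{eq:loss} at its minimum. With $\hat V_e$ the slope block of $\hat H^{-1}(\sum_i\hat c_i\hat c_i')\hat H^{-1}$, set $\hat\Omega_e=\|\hat\theta_e\|^{-2}\hat\Pi_e\hat V_e\hat\Pi_e$.
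\item[Step 3: Assembling the shape]
Write $\partial_eb=b_j-b_k$, and form the operator $\hat Q=\sum_{e\in\hat\cE}\partial_e'\hat\Pi_e\partial_e$ on centered arrays $(b_k)_{k\in\hat\cV}$. Let $\hat\beta^\circ$ be a unit eigenvector for its smallest eigenvalue, signed so that $\sum_e\hat\nu_e'\partial_e\hat\beta^\circ\ge0$. The same spectral device recovers camera locations from bearings \citep{BAT04}. With $\hat Q^-$ the inverse of $\hat Q$ on the orthogonal complement of $\hat\beta^\circ$, extended by zero, set
\begin{equation}\label{eq:Xi}
\hat\Xi=\sum_{e\in\hat\cE}\|\partial_e\hat\beta^\circ\|^2\,\hat Q^-\partial_e'\hat\Omega_e\partial_e\hat Q^-.
\end{equation}
\end{description}

\subsubsection{Inference for the shape of the response}

\noindent Suppose that Assumption~\ref{a1} holds with either Assumption~\ref{aF} or Assumption~\ref{aS}, and that the response is rigid. Theorems~\ref{t:F} and~\ref{t:shape} give
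\begin{equation}\label{eq:main}
\big(T^{3/4}(\hat\beta^\circ-\beta^\circ),\ T^{3/2}\hat\Xi\big)\ \Rightarrow\ \big(\Xi^{1/2}\mathcal Z,\ \Xi\big).
\end{equation}
Here $\Xi$ is a functional of the Brownian limit $B$ of the forcing, almost surely positive definite on the orthogonal complement of $\beta^\circ$, and $\mathcal Z$ is standard normal and independent of $B$. Hence, for any $c$ in the coefficient space that is not proportional to $\beta^\circ$, the interval $c'\hat\beta^\circ\pm1.96\,(c'\hat\Xi c)^{1/2}$ has asymptotic coverage 95\%.

Endogeneity does not shift the limit. For Fourier responses, the disturbance moves the draw by less than its sampling spread. For step responses, the distance from $x_t$ to a wall is asymptotically spread like Lebesgue measure, independently of the disturbance. The misspecification therefore changes the intercept and length of the pairwise logit but not its direction. This resembles the consistency up to scale found by \citet{Ruud83}, with integration of the regressors replacing his condition on their distribution.

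\section{Which Features of the Response Can Be Learned}\label{sec:learn}

\subsection{Rates and lower bounds}

\noindent Table~\ref{tab} summarizes the results. The lower bounds hold even if the law of $(x_t,U_t)$ is known. Because an estimator can be tailored to a single parameter value, each bound is stated for almost every point of a segment of responses through the given one.

\begin{table}[h]
\centering\small
\caption{Rates with a fixed number of draws per period, under the assumptions of Section~\ref{sec:frame}. A dagger marks a rate whose attainment is proved only for constant $u_t$.}\label{tab}
\begin{tabular}{llcc}
\toprule
Basis & Target & Attained & Cannot be beaten\\
\midrule
Fourier & Shape, rigid response & $T^{3/4}$ & $T^{3/4}$\\
 & Scale & $T^{1/2}$ & $T^{1/2}\log T$\\
\midrule
Step & Edge directions & $T^{3/4}$ & $T^{3/4}$\\
 & Shape, $P$ indecomposable & $T^{3/4}$ & $T^{3/4}$\\
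 & Shape, $P$ decomposable & $T^{1/4}\,{}^\dagger$ & $T^{1/4}$\\
 & Scale & $T^{1/4}\,{}^\dagger$ & $T^{1/4}$\\
\bottomrule
\end{tabular}
\end{table}

The $T^{1/4}$ bound also applies to the response of any class that is not a vertex, which is why the shape is defined on $\cV$. Larger cross-sections need not remove the bound. With Gaussian class effects and only class labels observed, it persists up to a factor $(\log T)^{3/2}$ when $n$ grows like any power of $T$.

\subsection{The number of forcings and what aggregation misses}

\noindent A polytope is \emph{Minkowski indecomposable} if, whenever it is the sum of two convex polytopes, both are translates of nonnegative multiples of it. For step responses this is equivalent to rigidity. A polygon with $m$ vertices has $\dim\cD=m-2$, because its sides can slide without turning. In three or more dimensions, the two-dimensional faces of a generic polytope are triangles, which lock the relative edge lengths.

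For example, let $s_1<\dots<s_K$ be the class midpoints, with $K\ge4$. If two forcings act on location and dispersion through $\beta_k=(s_k,s_k^2)'$, every class is a vertex, and $K-3$ directions of the shape are subject to the $T^{1/4}$ bound. If a third forcing acts on skewness, so that $\beta_k=(s_k,s_k^2,s_k^3)'$, the entire shape is estimable at rate $T^{3/4}$. This includes the profiles of the first two responses.

The restriction imposed by aggregating two forcings can be tested without rigidity. With $c=(1,-1,0,\dots,0)'$, it states that $c'\beta_k$ is constant in $k$, or equivalently that $c'\nu_e=0$ on every edge. Under this restriction,
\begin{equation}\label{eq:wald}
\hat{\mathcal W}=\sum_{e\in\hat\cE}\frac{(c'\hat\nu_e)^2}{c'\hat\Omega_ec}\ \Rightarrow\ \chi^2_{|\cE|},
\end{equation}
and otherwise $\hat{\mathcal W}$ diverges (Theorem~\ref{t:shape}).

Fourier responses are generically rigid already with two forcings. That rigidity relies on the known degree $N$, and the estimates at rarely drawn states are extrapolations through the basis. The step specification shows what can be learned without such restrictions. With two forcings, a common Fourier response violates Assumption~\ref{aF}, so \eqref{eq:wald} has no Fourier counterpart here.

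\section{The shape of the response: concluding remarks}\label{sec:conc}

\noindent Superconsistency in distributional cointegration does not require observing the distribution. In the two specifications studied, one draw per period determines the shape of a rigid response at rate $T^{3/4}$, with standard inference. For step responses, rigidity is also necessary, and whether it holds generically depends on the number of forcings.

The results are asymptotic, hold at fixed parameter values, and concern fixed bases and driftless trends. We report no simulations and do not revisit the estimates of \citet{NS26}, whose cross-sections are large relative to their time span. Growing bases remain open, as does the best rate for a decomposable polytope when the law of the disturbance is unknown.

\newpage
\appendix
\noindent{\LARGE\bf Supplementary Appendix}

\section{Mathematical preliminaries}

\subsection{Basic notation}

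\noindent Assumption~\ref{a1} is in force throughout. Let $B$ be Brownian motion with covariance $\Var(\varepsilon_1)$. Both $T^{-1/2}W_{\lfloor T\cdot\rfloor}$ and $T^{-1/2}x_{\lfloor T\cdot\rfloor}$ converge weakly to $B$, and every weak limit below is joint with this one. We write $\E_\xi$ for expectation given $\{\xi_t\}$ and $C$ for a generic constant. Put $L=\lceil T^\delta\rceil$, with $\delta>0$ as small as needed. Exponents in bounds of the form $L^C$ do not depend on $\delta$.

By Fourier inversion, the density $p_t$ of $W_t$ is at most $Ct^{-d/2}$. If $W_t=x$, one of the two halves of the sum has norm at least $\|x\|/2$. Rosenthal's and Markov's inequalities therefore give, for every $q$ and $t\ge2$,
\begin{equation}\label{eq:dens}
p_t(x)\le C_qt^{-d/2}(1+\|x\|/\sqrt t)^{-q}.
\end{equation}
In particular, for fixed linearly independent $c_1,c_2$ and all $r,t\ge1$,
\begin{equation}\label{eq:ball}
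\PP(|c_1'W_t|\le r)\le Cr/\sqrt t,\qquad\PP(|c_1'W_t|\le r,\ |c_2'W_t|\le r)\le Cr^2/t.
\end{equation}

For step responses, we generate the class of $S_{ti}$ as the maximizer of $\beta_k'x_t+u_{tk}+\mathsf g_{tik}$, where the $\mathsf g_{tik}$ are independent standard Gumbel variables. Let $\cF_t$ be generated by the innovations and Gumbel variables up to time $t$. Let $\cG_T$ be the event that, for all $0\le r\le t\le T$,
\[
\|W_t-W_r\|\le L\sqrt{t-r},\qquad\|\zeta_t\|\le L,\qquad\|\zeta_t-\zeta_t^{(L)}\|\le T^{-2},\qquad\max_{i,k}|\mathsf g_{tik}|\le L.
\]
A union bound gives $\PP(\cG_T)\to1$.

\begin{lemma}\label{l:gram}
Let $F_1,\dots,F_p$ be locally bounded measurable functions on $\R^d$, linearly independent modulo null sets, whose span is invariant under positive dilations of the argument. Then the matrix $[\int_0^1F_i(B)F_j(B)\,dr]$ is almost surely positive definite.
\end{lemma}

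\begin{proof}
Its determinant is $(p!)^{-1}\int\det[F_i(B(r_j))]^2\,dr_1\cdots dr_p$. Linear independence makes $\det[F_i(y_j)]$ nonzero on a set of positive measure, so the determinant is positive with positive probability. The event that the matrix formed on $[0,r]$ is nonsingular increases with $r$, and by scaling its probability does not depend on $r$. Blumenthal's zero--one law, applied to the intersection over $r>0$, shows that this probability is one.
\end{proof}

\subsection{Draws from a concentrating density}

\noindent Under Assumption~\ref{aF}, let $\cO$ be the set of $x$ for which $\beta(\cdot)'x$ has a unique maximizer $m(x)$ with $\kappa(x)=-\ddot\beta(m(x))'x>0$. Write $\sigma_{ti}=\dot\beta(S_{ti})'x_t$. For a function $g(s,x)$ that is polynomial in $x$ with smooth periodic coefficients, write $g_{ti}=g(S_{ti},x_t/\sqrt T)$.

\begin{lemma}\label{l:smooth}
Suppose that Assumption~\ref{aF} holds.
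\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\cO$ is an open cone of full measure. If $a$ and $b$ lie in the span of $\phi$ and $\dot a(m(x))+\dot b(m(x))'x=0$ almost everywhere, then $a=0$ and $b\in\cD$.
\item All moments of $T^{-1/4}\sigma_{ti}$ are bounded uniformly in $t\le T$. For $p=0,1,2$, the averages $(nT)^{-1}\sum g_{ti}(T^{-1/4}\sigma_{ti})^p$ and their conditional means converge weakly to
\[
\int_0^1g(m(B),B)\,dr,\qquad0,\qquad\int_0^1g(m(B),B)\,\kappa(B)\,dr,
\]
respectively.
\item If $S,S'$ are independent draws from $f_t$, then $\sum_t\E_\xi\dist(S,S')^2=O_p(\sqrt T)$. Moreover, $\sum_{t,i}g_{ti}\dot U_t(S_{ti})=o_p(T^{3/4})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The support function of $P$ is differentiable almost everywhere. At such points the maximizing point of $P$ is unique, and by assumption so is the maximizing $s$. The set $\{(s,x):\dot\beta(s)'x=0\}$ is a $d$-dimensional manifold, and its projection on $x$ is critical exactly where $\ddot\beta(s)'x=0$. Sard's theorem shows that $\cO$ has full measure. By the implicit function theorem, $\cO$ is open and $\nabla m=\dot\beta(m)/\kappa\ne0$.

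If the stated identity holds, continuity and homogeneity give $\dot a(m(x))=\dot b(m(x))'x=0$ on $\cO$. The range of $m$ contains an interval, and each level set $\{m=s\}$ is open in the hyperplane $\dot\beta(s)^\perp$. Thus $\dot a=0$ and $\dot b$ is parallel to $\dot\beta$ on an interval. Analyticity extends both conclusions to all $s$.

(b) Let $\varsigma_t=\dot\alpha+\dot\beta'x_t+\dot U_t$ be the derivative of $\log f_t$. For periodic $G\in C^1$, integration by parts gives
\begin{equation}\label{eq:ibp}
\E_\xi[G\varsigma_t]=-\E_\xi\dot G,
\end{equation}
where functions are evaluated at a draw from $f_t$. The variables $K_t=1+\|U_t\|_{C^2}+\|x_t\|/\sqrt T$ have bounded moments, and $\|\dot\varsigma_t\|_\infty\le C\sqrt TK_t$. Taking $G=\varsigma_t^{2p-1}$ and using induction gives $\E_\xi\varsigma_t^{2p}\le C_pT^{p/2}K_t^p$. Since $|\varsigma_t(S_{ti})-\sigma_{ti}|\le CK_t$, the moment claim follows. By conditional independence, each average is within $O_p(T^{-1/2})$ of its conditional mean.

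On $\cG_T$, the mass of $f_t$ outside any fixed neighborhood of $m(x_t)$ tends to zero uniformly for $x_t/\sqrt T$ in compact subsets of $\cO$. Since $B$ spends no time outside $\cO$, the case $p=0$ follows. The case $p=1$ follows from \eqref{eq:ibp} with $G=g$. Taking $G=g\varsigma_t$ gives
\[
T^{-1/2}\E_\xi[g\varsigma_t^2]=-\E_\xi[g\,\ddot\beta'x_t/\sqrt T]+O(T^{-1/4}K_t^C),
\]
which reduces the case $p=2$ to the case $p=0$.

(c) The terms with $t\le L+1$ are negligible. For the others, let
\[
V_t=\alpha+U_t^{(L)}+\beta'(W_t-W_{t-L}+z_t^{(L)}),
\]
which is independent of $\cF_{t-L}$. For $\tau\in[0,1]$, let $\E_t^\tau$ denote expectation under the density proportional to $\exp(\beta'W_{t-L}+\tau V_t)$. On $\cG_T$, the ratio of $f_t$ to this density at $\tau=1$ is $1+O(T^{-2})$, and $\|V_t\|_{C^1}\le CL^2$.

For small $\eta>0$, the map $\beta$ has a Lipschitz inverse on $\mathcal N=\{s:\dist(\beta(s),\partial P)\le\eta\}$. Otherwise compactness would produce a zero of $\dot\beta$ or a double point on $\partial P$. Hence
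\[
\Delta_t^\tau:=\E_t^\tau\dist(S,S')^2\le C\tr\Var_t^\tau\beta(S)+C\,\PP_t^\tau(S\notin\mathcal N).
\]
The trace is the Laplacian at $W_{t-L}$ of the convex function $x\mapsto\log\int\exp(\beta'x+\tau V_t)\,ds$. The gradient of this function is bounded by $\|\beta\|_\infty$, so the Laplacian integrates to at most $CR^{d-1}$ over $[-R,R]^d$. Independence and \eqref{eq:dens}, applied with $R=2^k\sqrt{t-L}$ for $k\ge0$, bound the expected trace by $C(t-L)^{-1/2}$.

If $s\notin\mathcal N$, then $\beta(s)'x$ is at least $\eta\|x\|$ below its maximum, whereas it is within $\eta\|x\|/2$ of the maximum on an arc of fixed length. Thus $\PP_t^\tau(S\notin\mathcal N)\le C\exp(CL^2-\eta\|W_{t-L}\|/2)$ on $\cG_T$. This is negligible unless $\|W_{t-L}\|\le L^3$, and by \eqref{eq:ball} the expected number of such $t$ is $O(L^6\log T)$. Therefore
\begin{equation}\label{eq:spread}
\sup_{\tau\in[0,1]}\E\Big[\one_{\cG_T}\sum_t\Delta_t^\tau\Big]\le C\sqrt T,
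\end{equation}
which proves the first claim.

For the second, the sum is within $O_p(\sqrt T)$ of its conditional mean. Let $G_t(s)=g(s,W_{t-L}/\sqrt T)\dot U_t^{(L)}(s)$. On $\cG_T$, the conditional mean is $n\sum_t\E_t^1G_t+O(L^C\sqrt T)$, and
\[
|\E_t^1G_t-\E_t^0G_t|=\Big|\int_0^1\Cov_t^\tau(G_t,V_t)\,d\tau\Big|\le L^C\int_0^1\Delta_t^\tau\,d\tau .
\]
These differences sum to $O_p(L^C\sqrt T)$ by \eqref{eq:spread}. Finally, $\E_t^0G_t$ is $\cF_t$-measurable with bounded second moment. It has mean zero given $\cF_{t-L}$, because $U_t^{(L)}$ is centered and independent of $\cF_{t-L}$. Its sum is therefore $O_p(\sqrt{LT})$.
\end{proof}

\subsection{Sums localized at a wall}

\noindent Fix a unit vector $\nu$ and put $v_t=\nu'W_t$. Call an array $X_t$ \emph{local} if, for every $q$, all moments of $(1+|v_t|)^qX_t$ are bounded uniformly in $t\le T$ and $T$. Truncation and \eqref{eq:ball} then give $\E|X_t|\le CLt^{-1/2}$. Hence $\sum|X_t|=O_p(L\sqrt T)$, and the partial sums of local martingale differences are uniformly $O_p(LT^{1/4})$. Also $\max_t|X_t|=O_p(L)$.

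For functions $F(v,\xi^0)$ that are smooth in $v$, define
\[
\|F\|_q=\Big\|\max_{r\le q}\sup_v(1+|v|)^q|\partial_v^rF(v,\xi^0)|\Big\|_{L^q}.
\]
Let $\cS$ contain those $F$ with all these norms finite for which there are $F^{[m]}$, depending only on $v$ and the last $m$ innovations, with $\|F-F^{[m]}\|_q=O(m^{-p})$ for all $p,q$. Write
\[
F_t=F(v_t,\xi^t),\qquad\mu(F)=\E\int F(v,\xi^0)\,dv,\qquad\cP F(v,\xi^0)=\E\{F(v+\nu'\varepsilon_1,\xi^1)\mid\xi^0\}.
\]
Then $F_t$ is local, $(\cP F)_t=\E(F_{t+1}\mid\cF_t)$, and $\mu(\cP F)=\mu(F)$. The inequality $1+|v|\le(1+|v+v_k|)(1+|v_k|)$ and Cauchy--Schwarz give
\begin{equation}\label{eq:Pk}
\|\cP^kF\|_q\le C_q(1+k)^q\|F\|_{2q}.
\end{equation}
In the same way, $\cS$ is closed under $\cP$, products, and the lag $F\mapsto F(v-\nu'\varepsilon_0,\xi^{-1})$.

The class contains every smooth function of $v$ and $y=(\zeta_0,\zeta_{-1},\varepsilon_0)$ that, with each of its derivatives, is bounded by $C(1+\|y\|)^C(1+|v|)^{-q}$ for every $q$. To see this, substitute the finite-range approximations of $\zeta$ and use the mean value theorem; their $L^2$ rates extend to $L^q$ by interpolation. All logistic expressions asserted below to lie in $\cS$ are of this type.

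The next lemma is a martingale approximation in the manner of \citet{Gordin69}. For related limit theory with one regressor, see \citet{WP11}.

\begin{lemma}\label{l:poisson}
If $F\in\cS$ and $\mu(F)=0$, then $F_t=D_t+R_{t-1}-R_t$, where $D\in\cS$, $D_t$ is a martingale difference, and $\max_{t\le T}|R_t|=O_p(L)$.
\end{lemma}

\begin{proof}
Put $F^{[0]}=0$ and $Y^m=F^{[m]}-F^{[m-1]}$. By \eqref{eq:Pk}, the series
\[
h=\sum_{m\ge1}\cP^mY^m,\qquad H=\sum_{m\ge1}\sum_{k<m}\cP^kY^m
\]
converge in every norm, $H\in\cS$, and $F=h+(I-\cP)H$. Here $h$ is a nonrandom Schwartz function with $\int h=\mu(F)=0$.

Let $\varphi$ be the characteristic function of $\nu'\varepsilon_1$, and let $\tilde h(\omega)=\int e^{-i\omega v}h(v)\,dv$. The function $1-\varphi$ has bounded derivatives, has a zero of order exactly two at the origin, and is bounded away from zero outside any neighborhood of it. Since $\tilde h(0)=0$, the ratio $i\omega\tilde h/(1-\varphi)$ is the transform of a Schwartz function $h_1$. Let $G(v)=\int_{-\infty}^vh_1$. Then $G$ is bounded, and $(I-\cP)G=h$, because the two sides have the same derivative and vanish at $-\infty$.

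Set $R_t=\{\cP(H+G)\}_t$ and $D_t=(H+G)_t-R_{t-1}$. The decomposition and the bound on $R_t$ follow. The contribution of $G$ to $D_t$ is $\int_0^{\nu'\varepsilon_t}h_1(v_t-r)\,dr+h(v_{t-1})$, so $D\in\cS$.
\end{proof}

Let $\ell$ be the occupation density of $\nu'B$ at zero. Fix finitely many nonzero vectors $c_l\perp\nu$, possibly none, such that $\chi(x)=\one\{c_l'x>0\text{ for all }l\}$ is not identically zero. Let the columns of $E$ be an orthonormal basis of $\nu^\perp$, and put
\[
\gamma(x)=\chi(x)(1,x'E)',\qquad\gamma_t=\gamma(W_t/\sqrt T),\qquad A=\int_0^1\gamma(B)\gamma(B)'\,d\ell.
\]

\begin{lemma}\label{l:occ}
Let $F$ be a linear combination of nonnegative elements of $\cS$, and let $g$ be a polynomial multiplied by $\chi$. Then, as processes in $r$ and jointly over finitely many $(\nu,F,g)$,
\[
T^{-1/2}\sum_{t\le Tr}F_t\,g(W_t/\sqrt T)\Rightarrow\mu(F)\int_0^rg(B)\,d\ell .
\]
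Moreover, $A$ is almost surely positive definite.
\end{lemma}

\begin{proof}
First let $g=1$. Take a smooth $\Phi$ with $\Phi(v)=|v|$ for $|v|\ge1$. By Taylor's formula, $F^*=\cP\Phi-\Phi$ is a Schwartz function with integral $\sigma^2=\Var(\nu'\varepsilon_1)$. Up to a sum of local martingale differences,
\[
\sum_{t\le k}F^*(v_{t-1})=\Phi(v_k)-\Phi(0)-\sum_{t\le k}\sgn(v_{t-1})\nu'\varepsilon_t .
\]
After division by $\sqrt T$, the last sum converges to $\int\sgn(\nu'B)\,d(\nu'B)$. Indeed, the convergence holds for bounded continuous integrands \citep[Theorem~2.2]{KP91}, and Doob's inequality with \eqref{eq:ball} controls the error from smoothing the sign. By Tanaka's formula, the normalized right side converges to $\sigma^2\ell$. For general $F$, apply Lemma~\ref{l:poisson} to $F-\mu(F)F^*/\sigma^2$.

For general $g$, it suffices to take $F\ge0$. In a Skorokhod representation, the measures $T^{-1/2}\sum F_t\delta_{t/T}$ converge weakly to $\mu(F)\,d\ell$, and the rescaled walk converges uniformly. If $\varphi_r$ is the density of $B(r)$, then for measurable $G\ge0$,
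\begin{equation}\label{eq:revuz}
\E\int_0^1G(B)\,d\ell=\int_0^1\int_{\nu^\perp}G(y)\varphi_r(y)\,dy\,dr.
\end{equation}
Thus $g$ is continuous at $B(r)$ for $d\ell$-almost every $r$, and the weighted sums converge for each $r$. The convergence is uniform because their increments are dominated by a multiple of those of the unweighted sums.

Finally, choose $d-1$ relatively open cones in $\{y\in\nu^\perp:\chi(y)=1\}$ so narrow that any selection of one point from each is linearly independent. By \eqref{eq:revuz}, scaling, and Blumenthal's law, $B$ accumulates local time in each cone on every interval $[0,r]$. The support of the image of $\chi(B)\,d\ell$ under $B$ therefore contains the origin and a basis of $\nu^\perp$. No nonzero affine function on $\nu^\perp$ vanishes on this support, so $A$ is positive definite.
\end{proof}

The weights $\gamma_t$ are discontinuous and are not predictable. The following lemma shows that they vary little along the visits to the hyperplane.

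\begin{lemma}\label{l:freeze}
Call $t\ge0$ a visit if $|v_t|\le L$, and let $\bar\gamma_t$ be the value of $\gamma_r$ at the last visit $r<t$. Then, for every local $X_t$,
\[
\sum_{t\le T}\|\bar\gamma_{t+1}-\bar\gamma_t\|=O_p(L^4),\qquad\sum_{t\le T}|X_t|\,\|\gamma_t-\bar\gamma_t\|=O_p(L^5).
\]
\end{lemma}

\begin{proof}
Work on $\cG_T$. Consider consecutive visits $r<t$ with $2^m\le t-r<2^{m+1}$. The interval $(r,t]$ contains a time $i2^m$ with $i\ge1$, and different gaps contain different times. At that time $|v_{i2^m}|\le3L2^{m/2}$, an event of probability at most $CL/\sqrt i$. The expected number of such gaps is thus at most $CL(T/2^m)^{1/2}$. Across each, $W/\sqrt T$ changes by at most $2L(2^m/T)^{1/2}$, for an expected total of $CL^2$.

If $\chi$ changes across the gap, then also $|c_l'W_{i2^m}|\le CL2^{m/2}$ for some $l$. By \eqref{eq:ball}, the two inequalities hold together with probability at most $CL^2/i$. Each such gap contributes at most $CL$, for an expected total of $CL^3\log T$. Summing over $m\le\log_2T$ proves the first bound. For the second, $\gamma_t=\bar\gamma_{t+1}$ at a visit, while the sum of $|X_t|$ over other times is $O_p(T^{-1})$.
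\end{proof}

\begin{lemma}\label{l:mart}
Let $M_T(r)=T^{-1/4}\sum_{t\le Tr}m_{Tt}$, where the $m_{Tt}$ are $\cF_t$-martingale differences with uniformly bounded moments of all orders. Suppose that $[M_T]\Rightarrow\mathcal A$, a continuous process adapted to $B$, and that $T^{-3/4}\sum\|m_{Tt}\|\|\varepsilon_t\|\to_p0$. Then $M_T(1)\Rightarrow\mathcal A(1)^{1/2}\mathcal Z$, with $\mathcal Z$ standard normal and independent of $B$. If $\Delta_i$ denotes the increment over the $i$th of $J\to\infty$ equal blocks, then $\sum_i\Delta_iM_T\,\Delta_iM_T'-[M_T](1)\to_p0$.
\end{lemma}

\begin{proof}
By the moment conditions, we may truncate and recenter the increments of $M_T$ and of the rescaled walk so that they are at most $T^{-1/8}$. Optional and predictable quadratic variations then differ by $o_p(1)$. We use three facts about martingales with bounded jumps \citep[VI.4.13, VI.6.29, IX.1.17]{JS03}: $C$-tightness of the predictable variations implies tightness, weak limits are local martingales, and quadratic variations converge jointly with the processes. Every limit point $(B,M)$ is therefore a continuous local martingale with $[M]=\mathcal A$ and $[B,M]=0$.

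Fix $c$, and stop $\exp(ic'M+c'\mathcal Ac/2)$ when $c'\mathcal Ac$ reaches a given level. The result is a bounded martingale orthogonal to $B$. By It\^o's representation theorem, its terminal value has conditional mean one given $B$. Letting the level grow gives $\E(e^{ic'M(1)}\mid B)=e^{-c'\mathcal A(1)c/2}$.

The difference in the last claim is the terminal value of a martingale. Its predictable variation is at most $C\tr\langle M_T\rangle(1)$ times the squared maximal oscillation of $M_T$ within a block. This tends to zero in probability, and Lenglart's inequality completes the proof.
\end{proof}

\subsection{Rigidity}

\noindent Part (ii) of the following proposition is classical \citep{She63,McM73}. We include its proof because inequality \eqref{eq:slow} is needed later.

\begin{proposition}\label{p:rigid}
(i) For every $d\ge2$ and $N\ge1$, almost every Fourier response is rigid and satisfies the conditions on $\beta$ in Assumption~\ref{aF}.

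(ii) A step response is rigid if and only if $P$ is Minkowski indecomposable. If $d\ge3$, this holds for almost every $(\beta_1,\dots,\beta_K)$. If $d=2$, it holds if and only if $|\cV|\le3$.
\end{proposition}

\begin{proof}
(i) The map $\phi$ is injective and $\dot\phi\ne0$. By parametric transversality, for almost every coefficient matrix, zero is a regular value of $\dot\beta$ and of $(s,s')\mapsto\beta(s)-\beta(s')$ on $\{s\ne s'\}$. Hence $\dot\beta$ never vanishes, and the two tangents at a double point span $\R^d$. Such a point is not on $\partial P$, where both tangents would lie in a supporting hyperplane.

Write the first two components of $\dot\beta(s)$ as $e^{-iNs}p_1(e^{is})$ and $e^{-iNs}p_2(e^{is})$. For almost every response, the polynomials $p_1,p_2$ have degree $2N$ and are coprime, since their resultant is nonzero for the pair $(\cos Ns,\sin Ns)$. If $b\in\cD$ has corresponding polynomials $q_1,q_2$, then $q_1p_2=q_2p_1$. Thus $p_1$ divides $q_1$, the quotient is constant, and $b$ is a multiple of $\beta$.

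(ii) Write each nonvertex $\beta_l$ as a convex combination of vertices, and extend $b\in\cD$ to class $l$ with the same weights. There is a constant $C_b$ such that
\begin{equation}\label{eq:slow}
|(b_j-b_k)'x|\le C_b\,(\beta_j-\beta_k)'x\quad\text{for all }k,\text{ whenever }j\in\cV\text{ maximizes }\beta_j'x.
\end{equation}
To see this, first let $j$ be the unique maximizer and $k$ a vertex. Some edge path from $k$ to $j$ increases $\beta'x$ at every step. On each edge $\partial_eb=\lambda_e\partial_e\beta$, so summing gives \eqref{eq:slow} with $C_b=\max_e|\lambda_e|$. Continuity and averaging give the remaining cases.

By \eqref{eq:slow}, for small $\tau$ the responses $\beta\pm\tau b$ have the same maximizing classes as $\beta$ at every $x$. Their hulls therefore sum to $2P$, and they are not homothetic to $P$ unless $b$ is proportional to $\beta^\circ$. Conversely, suppose that $P=P_1+P_2$. Every face of $P$ is the sum of the faces of $P_1$ and $P_2$ exposed by the same direction. The vertices of $P_1$ that correspond to those of $P$ thus form a parallel redrawing after centering. Rigidity then makes $P_1$ a translate of a multiple of $P$. This proves the equivalence.

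If $d\ge3$ and the points are in general position, every two-dimensional face is a triangle. The factors $\lambda_e$ agree on the sides of a triangle, and any two edges are linked by a chain of two-dimensional faces with consecutive faces sharing an edge. Hence $\dim\cD=1$. For a polygon, the factors are restricted only by the two equations that close the boundary, so $\dim\cD=|\cV|-2$. A segment is rigid.
\end{proof}

\section{Testing between-cointegration}

\noindent Under $H_0$, the assumptions hold for $x_t$ and $\beta$. Under $H_1$, they hold for an enlarged forcing vector $(x_t,x_t^*)$ and response $(\beta,\beta^*)$, where $x_t^*$ is unobserved and $\beta^*$ is not constant.

\begin{theorem}\label{t:test}
For each specification, the test in Section~\ref{sec:test} rejects with probability tending to zero under $H_0$ and to one under $H_1$.
\end{theorem}

\begin{proof}
Consider Fourier responses. Under $H_0$, Lemma~\ref{l:smooth}(b) gives $\hat{\mathcal T}_F\le\|\beta\|^{-2}\sum\sigma_{ti}^2=O_p(T^{3/2})$. Under $H_1$, apply that lemma to the enlarged model. The matrix defining $\hat{\mathcal T}_F$, divided by $nT^2$, converges to the Gram matrix along Brownian motion of the functions $\dot b(m(x,x^*))'x$. By part (a), such a function vanishes almost everywhere only if $(\dot b,0)$ is parallel to $(\dot\beta,\dot\beta^*)$. Since $\dot\beta^*$ has finitely many zeros, this forces $b=0$. Lemma~\ref{l:gram} shows that $T^{-2}\hat{\mathcal T}_F$ has an almost surely positive limit.

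Consider step responses. Under $H_0$, put $w=(\beta_j-\beta_k)'x_t$. On $\cG_T$, class $j$ is drawn only if $w\ge-4L$, and class $k$ only if $w\le4L$. The $t$th term of $\cL_{jk}(0,\beta_j-\beta_k)$ is thus at most $CL\one\{|w|\le4L\}+e^{-4L}$. By \eqref{eq:ball}, $\hat{\mathcal T}_S=O_p(L^2\sqrt T)$.

Under $H_1$, the edge graph of the enlarged polytope is connected, so some edge $(j,k)$ has $\beta_j^*\ne\beta_k^*$. Take a point of its wall and move the unobserved coordinates slightly along $\pm(\beta_j^*-\beta_k^*)$. This yields open balls $O,O_j,O_k$ such that $j$ is the unique maximizer on the closure of $O\times O_j$, and $k$ is the unique maximizer on that of $O\times O_k$. Choose balls $O^0,\dots,O^d\subset O$ such that no hyperplane meets all of them.

With a positive probability that does not depend on $m$, the enlarged Brownian motion visits all the sets $2^{-m}(O^i\times O_l)$, $l\in\{j,k\}$, before time $4^{-m}$. By Blumenthal's law, this happens for some $m$ almost surely. Any affine function of $x$ has a constant sign on one of the balls $2^{-m}\sqrt TO^i$. On $\cG_T$ and for large $T$, it then incurs a loss of at least $\log2$ whenever the rescaled forcing lies in one of the two corresponding sets. Occupation times of open sets are lower semicontinuous, so the portmanteau theorem gives $\lim_{c\downarrow0}\liminf_T\PP(\hat{\mathcal T}_S>cT)=1$.
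\end{proof}

\section{Inference for Fourier responses}

\begin{theorem}\label{t:F}
Suppose that Assumptions~\ref{a1} and~\ref{aF} hold, and let $\Pi$ project onto $\cD^\perp$. Then $\hat\beta-\beta=O_p(T^{-1/2})$ and
\[
\big(T^{3/4}\Pi(\hat\beta-\beta),\ T^{3/2}\Pi\hat V\Pi\big)\Rightarrow(\Omega^{1/2}\mathcal Z,\ \Omega),
\]
where $\Omega$ is a functional of $B$, almost surely positive definite on $\cD^\perp$, and $\mathcal Z$ is standard normal and independent of $B$. If the response is rigid, then \eqref{eq:main} holds with $\Xi=\|\beta\|^{-2}\Omega$.
\end{theorem}

\begin{proof}
Choose orthonormal bases of $\cD^\perp$ and $\cD$. Let $F(s,x)$ stack $\dot\phi(s)$ and the functions $\dot b(s)'x$ for $b$ in the first basis. For $b$ in the second basis, $\dot b=\lambda_b\dot\beta$, where $\lambda_b$ is analytic because $\dot\beta\ne0$. Let $\lambda(s)$ stack these functions. There is an invertible matrix $N_T$ such that
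\[
\bar Z_{ti}:=N_T'Z_{ti}=\begin{pmatrix}F_{ti}\\ T^{-1/4}\lambda(S_{ti})\sigma_{ti}\end{pmatrix},\qquad F_{ti}=F(S_{ti},x_t/\sqrt T).
\]
It scales the intercept, $\cD^\perp$, and $\cD$ coordinates by $1$, $T^{-1/2}$, and $T^{-1/4}$, respectively. Write $\hat\theta-\theta=N_Th$. Since $Z_{ti}'\theta=\varsigma_t(S_{ti})-\dot U_t(S_{ti})$, equation \eqref{eq:sm} gives
\begin{equation}\label{eq:exp}
T^{1/4}h=-\Big(T^{-1}\sum\bar Z_{ti}\bar Z_{ti}'\Big)^{-1}T^{-3/4}\sum\{M_{ti}-\bar Z_{ti}\dot U_t(S_{ti})\},
\end{equation}
where $M_{ti}=\bar Z_{ti}\varsigma_t(S_{ti})+N_T'\dot Z_{ti}$.

By Lemma~\ref{l:smooth}(b), the matrix in parentheses converges to $n\operatorname{diag}(\Gamma_1,\Gamma_2)$. Here, with $F$ evaluated at $(m(B),B)$ and $\lambda$ at $m(B)$, we write
\[
\Gamma_1=\int_0^1FF'\,dr,\qquad\Gamma_2=\int_0^1\lambda\lambda'\kappa(B)\,dr,\qquad\Psi=\int_0^1FF'\kappa(B)\,dr.
\]
Lemmas~\ref{l:gram} and~\ref{l:smooth}(a) show that $\Gamma_1$, and hence $\Psi$, is positive definite. A nontrivial combination of the $\lambda_b$ has finitely many zeros, and $m(B)$ takes a given value only when $B$ lies in a fixed hyperplane. Thus $\Gamma_2$ is also positive definite.

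Given $\{\xi_t\}$, the $M_{ti}$ are independent, and they have mean zero by \eqref{eq:ibp}. All moments of $T^{-1/4}M_{ti}$ are bounded, so $\sum M_{ti}=O_p(T^{3/4})$. The upper block of $M_{ti}$ is $F_{ti}\sigma_{ti}$ plus a term with bounded moments. The conditional variance of its normalized sum therefore converges to $n\Psi$. Lyapunov's theorem, applied conditionally, gives the limit $(n\Psi)^{1/2}\mathcal Z$.

The upper block of $\sum\bar Z_{ti}\dot U_t(S_{ti})$ is $o_p(T^{3/4})$ by Lemma~\ref{l:smooth}(c). For the lower block, \eqref{eq:ibp} with $G=\lambda\dot U_t$ bounds each conditional mean by $CT^{-1/4}K_t^2$, so this block is $O_p(T^{3/4})$. Hence $T^{1/4}h=O_p(1)$. Because the limiting matrix is block diagonal, the upper block of $T^{1/4}h$ is asymptotically mixed normal with covariance $n^{-1}\Gamma_1^{-1}\Psi\Gamma_1^{-1}$. Let $\Omega$ be the $\cD^\perp$ block of this matrix. The claims about $\hat\beta$ follow.

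Next, $N_T'\hat e_{ti}-M_{ti}=\bar Z_{ti}\{\bar Z_{ti}'h-\dot U_t(S_{ti})\}$ has sum of squares $O_p(T)$. Thus $T^{-3/2}\sum N_T'\hat e_{ti}\hat e_{ti}'N_T$ is tight, and its upper block converges to $n\Psi$. This proves the limit of $T^{3/2}\Pi\hat V\Pi$.

If the response is rigid, $\hat\beta=\{1+o_p(1)\}\beta+\Pi(\hat\beta-\beta)$, so $\hat\beta^\circ-\beta^\circ=\|\beta\|^{-1}\Pi(\hat\beta-\beta)+o_p(T^{-3/4})$. Finally, $\|\hat V\|=O_p(T^{-1})$ and $\|\hat\Pi-\Pi\|=O_p(T^{-3/4})$. Hence $T^{3/4}(\hat\Pi-\Pi)\hat V^{1/2}\to_p0$, and $\hat\Pi$ may replace $\Pi$.
\end{proof}

\section{Inference for step responses}

\subsection{Edge directions}

\noindent For $e\in\cE$, let $d\ell_e=\one\{B\in C_e\}\,d\ell$, where $\ell$ is the occupation density of $\nu_e'B$ at zero. Let $\bar B_e$ be the average of $B$ on $[0,1]$ under this measure. A superscript $+$ denotes the Moore--Penrose inverse.

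\begin{theorem}\label{t:edge}
Suppose that Assumptions~\ref{a1} and~\ref{aS} hold. Then $\PP(\hat\cV=\cV,\ \hat\cE=\cE)\to1$. There are constants $\omega_e>0$ such that, jointly over $e\in\cE$,
\[
\big(T^{3/4}(\hat\nu_e-\nu_e),\ T^{3/2}\hat\Omega_e\big)\Rightarrow(\Omega_e^{1/2}\mathcal Z_e,\ \Omega_e),\qquad
\Omega_e=\omega_e^2\Big(\int_0^1(B-\bar B_e)(B-\bar B_e)'\,d\ell_e\Big)^+.
\]
The $\mathcal Z_e$ are standard normal and independent of one another and of $B$. Each $\Omega_e$ is almost surely positive definite on $\nu_e^\perp$. If $u_t$ is constant, then also $\hat\theta_e=\beta_j-\beta_k+O_p(T^{-1/4})$.
\end{theorem}

\begin{proof}
\emph{Reduction to one edge.} Fix $e=(j,k)$, and write $\nu=\nu_e$ and $w_t=\nu'x_t$. Let $\mathcal I$ contain the classes whose coefficients lie on the edge, so that $\beta_l=\beta_k+\kappa_l\nu$ with $0=\kappa_k\le\kappa_l\le\kappa_j$. For $l\notin\mathcal I$, put $c_l=(I-\nu\nu')(\beta_j-\beta_l)$. These vectors are nonzero, since the line through an edge meets $P$ only in that edge. They define $\chi$, $\gamma$, and $A$, and on $\nu^\perp$ the function $\chi$ is the indicator of $C_e$.

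Let $\tilde y_t$ be the shares obtained from the same Gumbel variables when only the classes in $\mathcal I$ compete. Their conditional means are
\[
\pi_l(w_t,u_t)=\frac{\exp(\kappa_lw_t+u_{tl})}{\sum_{i\in\mathcal I}\exp(\kappa_iw_t+u_{ti})}.
\]
On $\cG_T$ and for large $T$, there are three kinds of periods. If $|v_t|>L^2$, then whichever of $j,k$ is on the losing side of the hyperplane is drawn in neither scheme. If $|v_t|\le L^2$ and $\min_l|c_l'W_t|>CL^2$, then either $j$ beats every class outside $\mathcal I$, or one of them beats both $j$ and $k$. In this case,
\begin{equation}\label{eq:couple}
(y_{tj},y_{tk})=\chi(W_t)(\tilde y_{tj},\tilde y_{tk}).
\end{equation}
By \eqref{eq:ball}, the remaining periods number $O_p(L^4\log T)$. In the transition counts, scores, and Hessians below, periods of the first kind contribute exponentially little. We may therefore use \eqref{eq:couple} in all their partial sums, with error $O_p(L^C)$.

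\medskip\noindent\emph{Recovery of the graph.} A vertex is the unique maximizer on an open cone, in which $B$ spends positive time by Lemma~\ref{l:gram}. Its total share is thus of order $T$. A nonvertex is a convex combination with positive weight on two vertices $i,i'$. On $\cG_T$ it is drawn only if $|(\beta_i-\beta_{i'})'W_t|\le CL$, so its total share is $O_p(L\sqrt T)$.

If two vertices are not joined by an edge, their midpoint lies in the relative interior of a face of dimension at least two. It is thus a convex combination with positive weight on three affinely independent vertices. A transition between the two classes then requires two linearly independent forms in $W_t$ to be $O(L)$, which happens $O_p(L^2\log T)$ times. For an edge, $\pi_j(w_{t-1},u_{t-1})\pi_k(w_t,u_t)$ is a positive element of $\cS$. By \eqref{eq:couple}, conditional independence, and Lemma~\ref{l:occ}, the transition count divided by $\sqrt T$ converges to a positive multiple of $A_{11}>0$. This proves the first claim.

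\medskip\noindent\emph{The pseudo-true parameter.} Define
\[
\mathcal Q(a,\lambda)=\E\int\{\pi_j(w,u_0)\rho(a+\lambda w)+\pi_k(w,u_0)\rho(-a-\lambda w)\}\,dw.
\]
This function is finite exactly when $\lambda>0$, strictly convex there, and lower semicontinuous by Fatou's lemma. It is coercive, since it is at least $c\int_{-1}^1|a+\lambda w|\,dw$ for some $c>0$. It therefore has a unique minimizer $(a_*,\lambda_*)$, with $\lambda_*>0$. If $u_t$ is constant, the pairwise logit is correctly specified and $\lambda_*=\kappa_j$. With $\Lambda_*=\Lambda(a_*+\lambda_*w)$, put
\[
\psi=\pi_j-(\pi_j+\pi_k)\Lambda_*,\qquad\eta=(\pi_j+\pi_k)\Lambda_*(1-\Lambda_*).
\]
Evaluated at $w=v+\nu'z_0$, these functions and their products with powers of $w$ lie in $\cS$. Lebesgue measure is invariant under the shift by $\nu'z_0$, so the first-order conditions read
\begin{equation}\label{eq:foc}
\mu(\psi)=\mu(w\psi)=0.
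\end{equation}

Let $\bar w=\mu(w\eta)/\mu(\eta)$ and $q_t=(w_t-\bar w,\ 1,\ x_t'E/\sqrt T)'$. Reparametrize the index as $a_*+\lambda_*w_t+T^{-1/4}h'q_t$, with $h=(h_0,h_1,h_2')'$. Then
\begin{equation}\label{eq:repar}
\theta=(\lambda_*+T^{-1/4}h_0)\nu+T^{-3/4}Eh_2.
\end{equation}

\medskip\noindent\emph{The score.} Let $r_t$ and $\tilde r_t$ be the residuals at $h=0$ formed from $y_t$ and $\tilde y_t$. The arrays $X_t^0=(w_t-\bar w)\tilde r_t$ and $X_t^1=\tilde r_t$ are local. Their conditional means given $\{\xi_t\}$ are elements of $\cS$ annihilated by $\mu$, by \eqref{eq:foc}. Apply Lemma~\ref{l:poisson} to these means, and add $X_t^i-\E_\xi X_t^i$ to the martingale part. This gives
\[
X_t^i=D_t^i+R_{t-1}^i-R_t^i,\qquad i=0,1,
\]
with local martingale differences $D_t^i$. Replacing $E'x_t$ by $E'W_t$ in the score costs $T^{-1/2}\sum|\tilde r_t|\|z_t\|=O_p(L)$. Let $\bar\chi_t$ be the first coordinate of $\bar\gamma_t$. Equation \eqref{eq:couple}, Lemma~\ref{l:freeze}, and summation by parts now yield
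\begin{equation}\label{eq:approx}
\max_{p\le T}\Big\|\sum_{t\le p}(r_tq_t-m_t^e)\Big\|=O_p(L^C),\qquad m_t^e=\begin{pmatrix}D_t^0\bar\chi_t\\ D_t^1\bar\gamma_t\end{pmatrix}.
\end{equation}
The $m_t^e$ are martingale differences with bounded moments.

We check the conditions of Lemma~\ref{l:mart}. In quadratic variations, Lemma~\ref{l:freeze} allows $\gamma_t$ to replace $\bar\gamma_t$. The square of any combination of $D_t^0$ and $D_t^1$ has conditional mean, given $\{\xi_t\}$, equal to a nonnegative element of $\cS$. It differs from that mean by a local martingale difference, also after weighting. By Lemma~\ref{l:occ} and polarization, $T^{-1/2}\sum_{t\le Tr}m_t^em_t^{e\prime}$ converges to a continuous process adapted to $B$. At $r=1$ its lower block is $\sigma_e^2A$. The constant $\sigma_e^2$ is positive because $\tilde r_t$ has positive conditional variance.

Covariations between different edges are $O_p(L^C)$. If their directions are not parallel, this follows from \eqref{eq:ball}. If they are parallel, their walls are disjoint subsets of the same hyperplane, so the product of their indicators $\chi$ is zero. Also $\sum\|m_t^e\|\|\varepsilon_t\|=O_p(L\sqrt T)$ by locality. Lemma~\ref{l:mart} shows that the scores $S_T=T^{-1/4}\sum r_tq_t$ are jointly asymptotically mixed normal, and conditionally independent across edges given $B$.

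\medskip\noindent\emph{The estimator.} By \eqref{eq:couple}, Lemma~\ref{l:occ}, and the choice of $\bar w$, the Hessian in $h$ at zero satisfies
\[
H_T\Rightarrow\operatorname{diag}\big[\mu\{(w-\bar w)^2\eta\}A_{11},\ \mu(\eta)A\big],
\]
which is positive definite. Put $e_t=1/\cosh(\lambda_*w_t/4)$, an element of $\cS$. When $h$ and $\max_t\|x_t\|/\sqrt T$ are bounded, the index moves by at most $CT^{-1/4}(1+|w_t|)$. The third derivatives of the loss in $h$ are then at most $CT^{-3/4}\sum e_t=o_p(1)$. Uniformly on compact sets, the loss is thus a constant plus $-h'S_T+h'H_Th/2+o_p(1)$.

By convexity, a minimizer exists with probability tending to one, and $\hat h=H_T^{-1}S_T+o_p(1)$. Equation \eqref{eq:repar} gives $\hat\theta_e=\lambda_*\nu+O_p(T^{-1/4})$ and
\[
T^{3/4}(\hat\nu_e-\nu)=\lambda_*^{-1}E\hat h_2+o_p(1).
\]
Partitioned inversion of $A$ gives the stated covariance, with $\omega_e=\sigma_e/\{\lambda_*\mu(\eta)\}$.

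\medskip\noindent\emph{The covariance estimator.} The Hessian at $\hat h$ is $H_T+o_p(1)$. Moreover, $|\hat r_t-r_t|\|q_t\|\le O_p(T^{-1/4})e_t$ uniformly in $t$. Replacing $\hat r_t$ by $r_t$ thus changes the normalized block scores by amounts whose squares sum to at most
\[
O_p(1)\sum_i\Big(T^{-1/2}\sum_{t\in\text{block }i}e_t\Big)^2.
\]
This is $o_p(1)$, because the partial sums of $T^{-1/2}e_t$ have a continuous limit. Replacing $r_tq_t$ by $m_t^e$ contributes $O_p(JL^C/\sqrt T)=o_p(1)$ by \eqref{eq:approx}. By the last part of Lemma~\ref{l:mart}, the sandwich matrix in the $h$ coordinates converges to the conditional covariance of the limit of $\hat h$. Finally, $\hat\Pi_e\nu=O_p(T^{-3/4})$, so $T^{3/4}\hat\Pi_e\,\partial\theta/\partial h'\to_p(0,0,E)$. This proves the limit of $T^{3/2}\hat\Omega_e$.
\end{proof}

\subsection{The shape and the common-response restriction}

\begin{theorem}\label{t:shape}
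Suppose that Assumptions~\ref{a1} and~\ref{aS} hold. If $P$ is Minkowski indecomposable, then \eqref{eq:main} holds. For any $P$ and $c\ne0$, \eqref{eq:wald} holds if $c'\beta_k$ is constant in $k$, and $\hat{\mathcal W}\to_p\infty$ otherwise.
\end{theorem}

\begin{proof}
On centered arrays, $Q=\sum_e\partial_e'(I-\nu_e\nu_e')\partial_e$ has kernel $\cD$. If $P$ is indecomposable, zero is a simple eigenvalue with eigenvector $\beta^\circ$. We have $\partial_e\beta^\circ=\|\partial_e\beta^\circ\|\nu_e$ and $\hat\Pi_e\nu_e=-(\hat\nu_e-\nu_e)+O_p(T^{-3/2})$. First-order perturbation of a simple eigenvector gives
\[
\hat\beta^\circ-\beta^\circ=Q^+\sum_e\|\partial_e\beta^\circ\|\,\partial_e'(\hat\nu_e-\nu_e)+O_p(T^{-3/2}),\qquad\hat Q^-\to_pQ^+.
\]
Theorem~\ref{t:edge} yields \eqref{eq:main}, with $\Xi$ the population version of \eqref{eq:Xi}. The operator $\sum_e\|\partial_e\beta^\circ\|^2\partial_e'\Omega_e\partial_e$ has the same kernel as $Q$, so $\Xi$ is positive definite on the complement of $\beta^\circ$.

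If $c'\beta_k$ is constant, then $c\perp\nu_e$ and $c'\Omega_ec>0$ for all $e$. The studentized terms in \eqref{eq:wald} converge to independent standard normal variables. Otherwise $c'\beta_k$ is not constant on $\cV$, and connectedness of the edge graph gives an edge with $c'\nu_e\ne0$. Its term diverges because $\hat\Omega_e=O_p(T^{-3/2})$.
\end{proof}

\section{Lower bounds}

\noindent Fix $\alpha$ and the law of $(x_t,U_t)$. For $b$ in the relevant basis, let $\PP_\tau$ be the law of the data under the response $\beta+\tau b$, where $|\tau|\le\tau_0$ and $\tau_0$ is sufficiently small. We say that a rate $r_T$ \emph{cannot be beaten along $b$} if the following holds. For every $C^1$ target $\vartheta(\tau)$ with nonvanishing derivative and every sequence of estimators $\hat\vartheta$, the set of $\tau$ for which $r_T\{\hat\vartheta-\vartheta(\tau)\}\to0$ in $\PP_\tau$-probability has Lebesgue measure zero.

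\begin{theorem}\label{t:lower}
Suppose that Assumption~\ref{a1} holds.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Under Assumption~\ref{aF} or~\ref{aS}, $T^{3/4}$ cannot be beaten along any $b$.
\item Under Assumption~\ref{aF}, $T^{1/2}\log T$ cannot be beaten along $b=\beta$.
\item Under Assumption~\ref{aS}, $T^{1/4}$ cannot be beaten along any $b$ satisfying \eqref{eq:slow}. This includes every $b\in\cD$ and, for each nonvertex class, a nonzero $b$ that moves only that class.
\item In the setting of (iii), let $z_t=0$, and let the $u_t$ be i.i.d.\ nonsingular Gaussian vectors independent of the forcing. If only class labels are observed and $n$ grows at most polynomially in $T$, then $T^{1/4}(\log T)^{3/2}$ cannot be beaten along $b$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that, for each $\tau$ and every deterministic $h=o(1/r_T)$,
\begin{equation}\label{eq:tv}
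\|\PP_{\tau+h}-\PP_\tau\|_{\mathrm{TV}}\to0.
\end{equation}
Given $\{\xi_t\}$, the draws follow an exponential family in $\tau$. Their conditional Kullback--Leibler divergence is at most
\[
\mathrm{KL}=nh^2\sum_t\sup_{|\tau'-\tau|\le|h|}\Var_{t,\tau'}\{b(S)'x_t\}.
\]
By Pinsker's inequality and bounded convergence, $\mathrm{KL}\to_p0$ implies \eqref{eq:tv}.

(i) The conditions on $\beta$ are open; in the Fourier case this follows from the compactness argument in Lemma~\ref{l:smooth}(c). We may therefore take $\tau=0$. Since $h\max_t\|x_t\|=o_p(T^{-1/4})$, the densities at $\tau'$ and at zero have ratio at most two with probability tending to one. For Fourier responses, the variance is at most $C\|x_t\|^2\E_\xi\dist(S,S')^2$. For step responses, put $w_t^{jk}=(\beta_j-\beta_k)'x_t$. Centering at the maximizing class bounds the variance by
\[
C\|x_t\|^2\sum_{j\ne k}\Lambda(u_{tk}-u_{tj}-w_t^{jk})\Lambda(w_t^{jk}).
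\]
Lemmas~\ref{l:smooth}(c) and~\ref{l:occ}, respectively, give $\mathrm{KL}=O_p(h^2T^{3/2})\to_p0$.

(ii) Let $G_t(s)=\max_{s'}\beta(s')'x_t-\beta(s)'x_t$. This function is at most one on an arc of length $c/(1+\|x_t\|)$. For $|\tau'|\le1/2$, the conditional probability that $G_t(S)>r$ is therefore at most $C(1+\|x_t\|)\exp(2\|U_t\|_\infty-r/2)$. The variance is at most $C\{\log(2+\|x_t\|)+\|U_t\|_\infty\}^2$, and $\mathrm{KL}=O_p(h^2T\log^2T)$.

(iii) Let $j$ be a maximizing vertex at $x_t$, and let $|\tau'|C_b\le1/2$. By \eqref{eq:slow}, class $k$ has probability at most $\Lambda(u_{tk}-u_{tj}-w_t^{jk}/2)$, and $|(b_j-b_k)'x_t|\le C_bw_t^{jk}$. Hence, by Lemma~\ref{l:occ},
\[
\mathrm{KL}\le Ch^2\sum_{j\ne k}\sum_t(w_t^{jk})^2\Lambda(u_{tk}-u_{tj}-w_t^{jk}/2)\Lambda(w_t^{jk})=O_p(h^2\sqrt T).
\]
If a nonvertex $\beta_l$ puts positive weight on the vertices $i$ and $i'$, then $b_l=\beta_i-\beta_{i'}$, with all other $b_k=0$, satisfies \eqref{eq:slow}.

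(iv) With $j$ as in (iii), moving from $\tau$ to $\tau+h$ is equivalent to adding $h(b_k-b_j)'x_t$ to index $k$. Consider the intermediate model in which this addition is made only when $w_t^{jk}\le H=C_1\log T$. Given the forcing, it differs from $\PP_\tau$ by a shift in the means of the Gaussian vectors $u_t$. By \eqref{eq:slow} and \eqref{eq:ball}, the divergence is $O_p(h^2H^3\sqrt T)\to_p0$, whatever the value of $n$. The intermediate model and $\PP_{\tau+h}$, coupled through the same Gumbel variables, agree unless a class with $w_t^{jk}>H$ is drawn in one of them. This has probability at most $CnTe^{-H/2}$, which vanishes for large $C_1$.

It remains to deduce the theorem from \eqref{eq:tv}, by an argument in the spirit of \citet{Bah64}. Suppose that the error is $o_p(1/r_T)$ on a set $\mathcal B$ of positive measure. Draw $\tau$ uniformly from $\mathcal B$. The error is then $o_p(1/r_T)$ under the joint law, and hence $o_p(h)$ for some deterministic $0<h=o(1/r_T)$. For small $c>0$ and large $T$, the events $A_\tau=\{\|\hat\vartheta-\vartheta(\tau)\|\le ch\}$ and $A_{\tau+h}$ are disjoint. Therefore
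\[
\PP_\tau(A_\tau^c)+\PP_{\tau+h}(A_{\tau+h}^c)\ge1-\|\PP_{\tau+h}-\PP_\tau\|_{\mathrm{TV}}.
\]
Integrate over $\mathcal B\cap(\mathcal B-h)$, whose measure tends to that of $\mathcal B$. The left side tends to zero and the right side tends to the measure of $\mathcal B$, a contradiction.
\end{proof}

\begin{corollary}
Suppose that Assumption~\ref{a1} holds with Assumption~\ref{aF} or~\ref{aS}. If the response is rigid, its shape is estimable at rate $T^{3/4}$, and it lies on a segment of rigid responses along which no estimator of the shape beats that rate. If a step response has a Minkowski decomposable polytope, it lies on a segment of responses with the same vertex classes and walls along which no estimator of the shape beats $T^{1/4}$.
\end{corollary}

\begin{proof}
Attainment follows from Theorems~\ref{t:F} and~\ref{t:shape}. For the first bound, take $b=M\beta$, where $M$ is skew-symmetric and $M\beta$ is not constant. The map $I+\tau M$ is invertible, so it preserves rigidity and the vertex classes. After centering, $b$ is nonzero and orthogonal to $\beta^\circ$, so the shape has nonzero derivative near $\tau=0$. Apply Theorem~\ref{t:lower}(i).

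For the second bound, Proposition~\ref{p:rigid} provides $b\in\cD$ that is not proportional to $\beta^\circ$. The shape again has nonzero derivative, and \eqref{eq:slow} shows that the vertex classes and walls are unchanged. Apply Theorem~\ref{t:lower}(iii).
\end{proof}

\end{document}
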